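# The lifetime of least mean fourth filters: An exact cube-root law and the price of Krylov-proportionate gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least mean fourth (LMF) filters with Gaussian inputs can diverge at any step size. We determine how long their steady state lasts when the filter is long. Assume independent white Gaussian regressors, noise with a Gaussian-type or lighter tail, and a fixed step size for which the steady-state map is monotone with one stable and one unstable root. We prove that the LMF, normalized LMF and mixed-norm filters of length $M$, started in steady state, survive for $\exp((c+o(1))M^{1/3})$ samples. The constant $c$ is the cost of the cheapest cascade of large errors between the two roots. For Gaussian noise, a sufficiently small initial deviation and a fixed unit-trace gain matrix $\Phi$ with small $\operatorname{Tr}\Phi^2$, the logarithm of the lifetime has order $\min\{(\operatorname{Tr}\Phi^2)^{-1/3},\|\Phi\|^{-1/2}\}$, whatever the length. The reduced-complexity Krylov-proportionate LMF filter, with Gaussian noise, fixed Krylov order and small gain regularization, starts to diverge within $O(\log M)$ samples at every fixed step size. Finally, for Gaussian noise and small fixed step sizes, a tapped delay line has a strictly smaller lifetime exponent than the independence assumption predicts.

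*Keywords:* NLMF; Proportionate update; Krylov subspace; Probability of divergence; Metastability; Independence assumption

## 1. Introduction

Echo cancellers and channel estimators identify an unknown linear system by reducing some measure of the output error. The mean-fourth error can outperform the mean-square error when the noise has light tails [1]. This led to the least mean fourth (LMF) algorithm and to its normalized (NLMF) [2] and mixed-norm [3] versions. Sayin et al. [4] combine this objective with proportionate gains [5] and Krylov subspace coordinates [6], which gives the PNLMF and KPNLMF algorithms. Their steady-state equation has two roots, and they retain the smaller one because it matches simulations.

Such a steady state is not permanent. In [7], Nascimento and Bermudez show that unbounded inputs give the LMF algorithm a nonzero probability of divergence however small the step size, and they estimate this probability. The moment models in [8,9] relate stability to the initial condition, and modified normalizations that restore stability appear in [10,4]. A user of the cubic update needs to know how long the filter will work, and how the length and the gains affect this time. To our knowledge, matching upper and lower estimates have not been available.

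In this paper, we obtain such estimates. We start from the weighted energy method [11], in a pathwise form related to the Volterra descriptions of stochastic gradient descent [12,13], and extend it to exponentially long horizons. That stretched-exponential increments cause escapes through large jumps with concave costs is known in probability theory [14,15]. Here each jump also fattens the tail of the next error, so the cheapest escape is in general a cascade. The final explosion resembles the divergence of Euler schemes with superlinear coefficients [16].

The contributions are as follows. The first three assume independent Gaussian regressors, and the first two also assume a monotone steady-state map with two roots.

1. For white inputs and uniform gain, we find the exact exponents of the lifetime and of the probability of early divergence. The root discarded in [4] is the barrier to be crossed. For fixed, well-spread gains and a start with the steady-state profile, we give two-sided bounds that agree in the small-step limit (Theorem 1).
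2. For noise with a Gaussian-type tail and a sufficiently small initial deviation, we find the order of the logarithm of the lifetime for all fixed gain matrices as $\operatorname{Tr}\Phi^2\to0$ (Theorem 2).
3. For Gaussian noise, fixed Krylov order and small gain regularization, we prove that the linear-complexity KPNLMF algorithm of [4], with its actual time-varying gains, starts to diverge within $O(\log M)$ samples (Theorem 3).
4. For Gaussian noise, we exhibit a faster route to divergence on a white Gaussian delay line (Theorem 4). The independence assumption, usually trusted at small step sizes [17], therefore gives the wrong exponent at every sufficiently small fixed step size.

Section 2 describes the system. Sections 3 and 4 develop the two main estimates, and Section 5 derives the lifetime laws. Sections 6 and 7 treat adaptive gains and delay lines. Section 8 evaluates the constants, and Section 9 concludes.

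*Notation:* Vectors are bold lowercase letters, and $x^{(k)}$ is the $k$th entry of $\mathbf x$. We write $\|\cdot\|$ for the Euclidean or operator norm and $Z$ for a standard normal variable. Logarithms are natural. Positive constants $c,C$ may change from line to line, and never depend on the filter length, the gain matrix or the state.

## 2. System description

We observe $d_t=\mathbf w_o^T\mathbf x_t+v_t$, form the error $e_t=d_t-\mathbf w_t^T\mathbf x_t$, and update

$$
\mathbf w_{t+1}=\mathbf w_t+\mu f(e_t)\frac{\Phi\mathbf x_t}{N_t},\qquad N_t=1-\beta+\beta\,\mathbf x_t^T\Phi\mathbf x_t,\qquad f(e)=e^3+\delta e. \tag{1}
$$

Here $\mu>0$, $\delta\ge0$, $\beta\in[0,1]$, and $\Phi$ is a fixed positive semidefinite $M\times M$ matrix with unit trace. For $\Phi=I/M$ and $\delta=0$, the choices $\beta=0$ and $\beta=1$ give LMF and NLMF. Intermediate $\beta$ represents regularization, and $\delta>0$ gives the mixed norm. Up to a rescaling of $\mu$, (1) is the form [4, Eq. (16)] with a frozen gain.

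**Assumption 1.** The regressors are i.i.d. $\mathcal N(0,I)$. The noise is i.i.d., independent of the regressors and not identically zero. For some $\nu\in[0,\infty)$,
$$
\lim_{y\to\infty}y^{-2}\log P(|v_t|>y)=-\frac1{2\nu}.
$$

Gaussian noise of variance $\sigma^2$ has $\nu=\sigma^2$, and bounded noise has $\nu=0$. We put $\mathbf u_t=\mathbf w_o-\mathbf w_t$ and $r_t=\|\mathbf u_t\|^2$, and work in an eigenbasis of $\Phi$.

**Remark 2.1.** An input covariance $\Sigma$ is covered by replacing $\mathbf u_t$ with $\Sigma^{1/2}\mathbf u_t$ and $\Phi$ with $\Sigma^{1/2}\Phi\Sigma^{1/2}$, and then rescaling. In that case $r_t$ is the conditional excess mean square error.

Define the steady-state map
$$
G(r)=\frac{\mu\,E f(\sqrt rZ+v)^2}{2k(r)},\qquad k(r)=Ef'(\sqrt rZ+v)=3(r+Ev^2)+\delta .
$$

**Assumption 2.** $G$ is nondecreasing and has exactly two fixed points $\xi_-<\xi_+$. Moreover, $G(r)<r$ between them and $G'(\xi_-)<1$.

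Since $G(0)>0$ and $G(r)/r\to\infty$, we have $G(r)>r$ outside $[\xi_-,\xi_+]$. For Gaussian noise and $\delta=0$, $G(r)=\frac52\mu(r+\sigma^2)^2$. Assumption 2 then means $10\mu\sigma^2<1$, and
$$
\sigma^2+\xi_\pm=\frac{1\pm\sqrt{1-10\mu\sigma^2}}{5\mu}. \tag{2}
$$
These are the long-filter limits of the two roots in [4, Section 6.2]. For uniform or binary noise and $\delta=0$, $G$ is also increasing and strictly convex, so the assumption holds below a critical step size.

Let $\phi_k$ be the eigenvalues of $\Phi$, and put
$$
\phi=\max_k\phi_k,\qquad \eta=\operatorname{Tr}\Phi^2,\qquad \Lambda=\min\{\eta^{-1/3},\phi^{-1/2}\},\qquad L=(\mu^2\eta)^{-1/3}.
$$
Then $\phi^2\le\eta\le\phi\le\Lambda^{-2}$ and $\Lambda^{-4}\le\eta\le\Lambda^{-3}$. Limits are taken as $\eta\to0$, with $\mu$, $\delta$ and the noise law fixed. The *lifetime* is
$$
T=\inf\{t:\ r_t\ge\eta^{-3/4}\}.
$$
Lemma 1 will show that the filter explodes after $T$ with probability tending to one.

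The exponents involve the *cascade cost*
$$
V(r,b)=\inf\sum_{i=1}^{j}\frac{(\rho_i-\rho_{i-1})^{1/3}}{2(\nu+\rho_{i-1})},\qquad 0<r<b, \tag{3}
$$
where the infimum is over all finite chains $r=\rho_0<\dots<\rho_j=b$. Truncating and extending chains shows that $V$ is continuous, nonincreasing in $r$ and nondecreasing in $b$. Let
$$
c_*=\min_{y>0}\frac{y^{1/3}}{2\,(1-(1+y)^{-2/3})}=1.1955\ldots
$$
Each term in (3) is at least $c_*[(\nu+\rho_{i-1})^{-2/3}-(\nu+\rho_i)^{-2/3}]$. Equality holds when $\nu+\rho_i$ grows by the optimal factor $1+y\approx3.93$. Hence
$$
c_*\big[(\nu+r)^{-2/3}-(\nu+b)^{-2/3}\big]\le V(r,b)\le c_*(\nu+r)^{-2/3}=:V(r,\infty). \tag{4}
$$

We use three known facts about a standard Gaussian vector $\mathbf x$.

- *Carbery–Wright* [18]. A polynomial $H$ of degree at most $d$ satisfies $P\big(|H(\mathbf x)|\le y\,(EH^2)^{1/2}\big)\le C_d\,y^{1/d}$.
- *Hanson–Wright* [19]. $P(|\mathbf x^TA\mathbf x-\operatorname{Tr}A|\ge y)\le2\exp(-c\min\{y^2/\|A\|_F^2,\ y/\|A\|\})$.
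- *Gaussian concentration* [19]. A 1-Lipschitz function of $\mathbf x$ deviates from its mean by more than $y$ with probability at most $2e^{-cy^2}$.

In the next section, we bound the cost of an explosion from a given state.

## 3. Growth of the deviation

Fix a state $\mathbf u$ with $r=\|\mathbf u\|^2$, let $\bar r=\max\{r,1\}$, and suppose $\phi_1=\phi$. For a large constant $C_0$, the Markov and Carbery–Wright inequalities show that the symmetric set
$$
\mathcal E=\{|x^{(1)}|\le C_0,\ |\mathbf x^T\mathbf u|\le C_0\sqrt r,\ \mathbf x^T\Phi\mathbf x\le C_0,\ \|\Phi\mathbf x\|^2\ge\eta/C_0\}
$$
has probability at least $1/2$. Let $\mathbf n$ be the sum of the first coordinate vector and $\pm\mathbf u/\|\mathbf u\|$, with the sign that makes their inner product nonnegative. If $\mathbf u=0$, omit the second vector. By symmetry and the formula for a shifted Gaussian density,
$$
P(\mathbf x\in\mathcal E+y\mathbf n)\ge P(\mathcal E)e^{-y^2\|\mathbf n\|^2/2}\ge\tfrac12e^{-2y^2}.
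$$
For $y\ge4C_0$, on this event we have $\frac34y\sqrt r\le|\mathbf x^T\mathbf u|\le3y\sqrt r$, $N\le C(1+\phi y^2)$, and
$$
\|\Phi\mathbf x\|\ge\max\{\phi y/2,\ \sqrt{\eta/C_0}-2\phi y\}\ge c(\sqrt\eta+\phi y).
$$

If $r\ge1$, we also require $|v|\le C_0$. If $r<1$ and $\nu>0$, we require $|v|\ge4y$. In either case, with total probability at least $e^{-Cy^2}$, we get $|e|\ge y\sqrt{\bar r}/2$ and an update of length at least
$$
c\,\bar r^{3/2}y^3\,\frac{\sqrt\eta+\phi y}{1+\phi y^2}.
$$
Take $y^2=K(1+\Lambda\bar r^{-1/2})$, so that $\phi y^2\le2K$. For either value of the minimum defining $\Lambda$, the length is at least $c\sqrt{K\bar r}$. This exceeds $3\sqrt{\bar r}$ for a large constant $K$, and then the new squared deviation is at least $4\bar r$.

Large deviations grow without any such help. Given $v$, consider the degree-eight polynomial $H=\|N\mathbf u-\mu f(e)\Phi\mathbf x\|^2$. The projection of $x^{(k)}(\mathbf x^T\mathbf u)^3$ onto the Hermite polynomials of degree four has second moment
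$$
6r^3+18(u^{(k)})^2r^2\ge6r^3, \tag{5}
$$
and terms of lower degree are orthogonal to it. Thus $EH\ge6\mu^2\eta r^3$. Since $EN=1$, for any $y>0$,
$$
P(r_{t+1}<4r\mid\mathbf u_t=\mathbf u)\le y^{-1}+C\big(y^2/(\eta r^2)\big)^{1/8}.
$$
With $y=(\eta r^2)^{1/10}$, this is at most $C(\eta r^2)^{-1/10}$. Iterating the two estimates gives the following lemma.

**Lemma 1.** *Under Assumption 1, suppose $r_t\ge1$ or $\nu>0$, and let $\bar r=\max\{r_t,1\}$. Given the past,*
$$
P(r_{t+1}\ge4\bar r)\ge e^{-C(1+\Lambda/\sqrt{\bar r})},
$$
*and for small $\eta$,*
$$
P(T\le t+C\log\Lambda)\ge e^{-C(\log\Lambda+\Lambda/\sqrt{\bar r})}.
$$
*After time $T$, the deviation doubles at every step forever with probability at least $1-C\eta^{1/20}$.*

We next show that, on the relevant probability scale, only a few very large errors can move the filter away from its learning curve.

## 4. Weighted energy analysis

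### 4.1. The weighting matrix

For fixed $\theta\in[0,1)$, let the diagonal matrix $Q(\tau)$ solve
$$
Q'=-2\Phi Q+2\theta g\,I,\qquad g=\operatorname{Tr}(\Phi^2Q),\qquad Q(0)=I.
$$
The second term accounts for the feedback of the deviation into the gradient noise. Put $h=\operatorname{Tr}(\Phi Q)$ and $p=\|\Phi Q\|$. Then
$$
Q(\tau)=e^{-2\tau\Phi}+2\theta\int_0^\tau g(s)e^{-2(\tau-s)\Phi}\,ds. \tag{6}
$$

The function $q(\tau)=2\operatorname{Tr}(\Phi^2e^{-2\tau\Phi})$ is a probability density with $\tau q(\tau)\le1$. By (6), $2g=\sum_{j\ge1}\theta^{j-1}q^{*j}$, where $*$ denotes convolution. Since $\tau q^{*j}=j\,(\tau q)*q^{*(j-1)}\le j$, we get $0<g\le C/\tau$.

Differentiation gives $h'=-2(1-\theta)g$ and $|g'|\le2\phi g$. By (6), the $k$th entry of $Q$ is a positive, nonincreasing function of $\phi_k$. Chebyshev's sum inequality with weights $\phi_k$ then gives $g\le\eta h\le\eta$.

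Finally, (6) gives $p\le p_0+2\theta\,g*p_0$, where $p_0(\tau)=\min\{\phi,1/\tau\}$. We bound the integrals of $p$ by Young's inequality, and its values by splitting the convolution at $\tau/2$. This yields the following lemma.

**Lemma 2.** *With constants depending only on $\theta$, we have $\|Q\|\le C$, $0<h\le1$, $|g'|\le2\phi g$, $Q(\tau+s)\succeq e^{-2s}Q(\tau)$ for $s\ge0$, and*
$$
g\le\min\{\eta,\ C/\tau\},\qquad p\le C\min\{\phi,\ \log(2+\tau)/\tau\},
$$
$$
2(1-\theta)\int_0^\tau g=1-h(\tau),\qquad\int_0^\tau p\le C\log(2+\tau),\qquad\int_0^\infty p^2\le C\phi .
$$
*By Cauchy–Schwarz, also $h\le C\sqrt{Mg}\le C\sqrt{M/\tau}$.*

### 4.2. A pathwise energy relation

Fix $R,\varepsilon,K>0$ and a horizon $n\le e^{K\Lambda}$. We consider only steps $s<n$ for which $r_0,\dots,r_s\le R$. Define the clock
$$
\tau_t=\sum_{s<t}a_s,\qquad a_s=\mu k(r_s).
$$
Its increments are bounded above and away from zero. Call step $s$ a *burst* if $e_s^2>\varepsilon_0\Lambda$, where $\varepsilon_0\le1$ is chosen below. Its *size* is
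$$
\Delta_s=\mu^2\eta e_s^6=(e_s^2/L)^3 .
$$
By Hanson–Wright, $|N_s-1|\le\Lambda^{-1/4}$ for all $s<n$, except with probability $2ne^{-c\Lambda^{7/4}}$.

Fix an integer $\tau\le Cn$. For steps with $\tau_{s+1}\le\tau$, let $Q_s,g_s,p_s$ be the values of $Q,g,p$ at $\tau-\tau_{s+1}$. These are determined before $(\mathbf x_s,v_s)$ is drawn. By Lemma 2, their sums are bounded by multiples of the corresponding integrals, so
$$
\sum g_s\le C,\qquad\sum p_s\le C\Lambda,\qquad\sum(p_s+g_s)^2\le C\Lambda^{-2}. \tag{7}
$$

Let $X_s=\mathbf u_s^TQ(\tau-\tau_s)\mathbf u_s$. During one clock increment, $Q$ changes by $O(p_s+g_s)$ and $g$ changes by $O(\phi g_s)$. Hence
$$
X_{s+1}-X_s=2a_s\mathbf u_s^T\Phi Q_s\mathbf u_s-2\theta a_sg_sr_s+D_s+O\big(\phi(p_s+g_s)\big), \tag{8}
$$
where
$$
D_s=-2\mu\frac{f(e_s)}{N_s}\ell_s+\mu^2\frac{f(e_s)^2}{N_s^2}\chi_s^2,\qquad\ell_s=\mathbf u_s^TQ_s\Phi\mathbf x_s,\qquad\chi_s=\|Q_s^{1/2}\Phi\mathbf x_s\|.
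$$

Write $E_s$ for expectation given the past. The variable $\ell_s$ is Gaussian with variance at most $Rp_s^2$. The variable $\chi_s$ is $\sqrt{\phi p_s}$-Lipschitz in $\mathbf x_s$, with $E_s\chi_s^2=g_s$. Therefore
$$
Y_s=1+|e_s|+\frac{|\ell_s|}{p_s}+\frac{|\chi_s-\sqrt{g_s}|}{\sqrt{\phi p_s}}\qquad\text{satisfies}\qquad E_se^{c_1Y_s^2}\le C
$$
for some $c_1>0$. Whenever $N_s\ge1/2$,
$$
|D_s|\le C(p_s+g_s)Y_s^8. \tag{9}
$$

*Ordinary steps.* Let $\bar D_s=D_s\mathbf 1\{e_s^2\le\varepsilon_0\Lambda,\ N_s\ge1/2\}$. Gaussian integration by parts gives
$$
E_s[f(e_s)\ell_s]=k(r_s)\mathbf u_s^T\Phi Q_s\mathbf u_s,\qquad\mu^2E_s[f(e_s)^2\chi_s^2]=2a_sg_sG(r_s)+O(\phi p_s).
$$
Since $E(N_s-1)^2\le2\eta$, Cauchy–Schwarz lets us replace $N_s$ by one and remove the indicator. Thus
$$
E_s\bar D_s=-2a_s\mathbf u_s^T\Phi Q_s\mathbf u_s+2a_sg_sG(r_s)+O\big(\Lambda^{-3/2}(p_s+g_s)\big). \tag{10}
$$
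The first term cancels the first term in (8). By (7), the remainders in (8) and (10) sum to $o(1)$.

To control the fluctuations, use $\chi_s^2\le2g_s+2\phi p_sY_s^2$. For large $\Lambda$,
$$
|\bar D_s|\le C\big[p_s\varepsilon_0\Lambda+g_s(\varepsilon_0\Lambda)^2+\phi p_s(\varepsilon_0\Lambda)^3\big]Y_s^2\le C\varepsilon_0Y_s^2/\Lambda,
$$
with $C$ independent of $\varepsilon_0$. Given $K'$, choose $\varepsilon_0$ so that $|z\bar D_s|\le c_1Y_s^2/2$ for $z=\pm K'\Lambda$. The inequality $e^y\le1+y+y^2e^{|y|}$ and (9) give
$$
E_s\exp\{z(\bar D_s-E_s\bar D_s)\}\le\exp\{Cz^2(p_s+g_s)^2\}.
$$
By (7), these exponents have a bounded sum. The maximal inequality for nonnegative supermartingales now shows that all partial sums of $\bar D_s-E_s\bar D_s$ lie in $[-\varepsilon/2,\varepsilon/2]$, except with probability $Ce^{-K'\varepsilon\Lambda/2}$. We take $K'$ large enough to absorb a union bound over $\tau$.

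*Bursts.* Suppose now that $\phi=o(\eta^{2/3})$, so that $\Lambda=\eta^{-1/3}$ and $\phi\Lambda^2\to0$. For a large constant $K''$, we have $Y_s^2\le K''\Lambda$ for all $s$ and $\tau$, except with probability $o(e^{-K\Lambda})$. Then $f(e_s)\ell_s=O(\phi\Lambda^2)$ and $f(e_s)^2(\chi_s^2-g_s)=O(\phi\Lambda^2)$. Consequently,
$$
D_s=(g_s/\eta)\Delta_s+o(1),\qquad0\le g_s/\eta\le1. \tag{11}
$$

Put $W=\lceil\Lambda^7\rceil$. Each step is a burst with conditional probability at most $Ce^{-c_1\varepsilon_0\Lambda}$. A union bound therefore gives a constant $B$ such that any $W^2$ consecutive steps contain at most $B$ bursts, except with probability $o(e^{-K\Lambda})$.

Take $\tau=\lceil\tau_t\rceil$. By (9) and Lemma 2, a burst at time $s<t-W$ has $|D_s|\le C\Lambda^5/(t-s)$. All such bursts together contribute $O(B\Lambda^5(1+\log n)/W)=o(1)$.

Finally, $X_t=(1+O(\phi))r_t$. With $\omega_s=2a_sg_s$, define
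$$
F_t=\mathbf u_0^TQ(\tau)\mathbf u_0+\sum_{s<t}\omega_s\,[G(r_s)-\theta r_s].
$$
Since $|g'|\le2\phi g$ and $g\le\eta$, the weights satisfy
$$
(1-\theta)\sum_{t'\le s<t}\omega_s=1-h(\tau-\tau_{t'})+o(1),\qquad0\le t'<t. \tag{12}
$$
Summing (8), we obtain the following lemma.

**Lemma 3.** *Under Assumption 1, fix $R,\theta,\varepsilon,K$. There are $\varepsilon_0>0$ and $B$ such that, for small $\eta$ and uniformly in the initial state, the following hold with probability at least $1-e^{-K\Lambda}$. They hold simultaneously for all $1\le t\le e^{K\Lambda}$ with $r_0,\dots,r_{t-1}\le R$.*

*(i) If no burst occurs before $t$, then $|r_t-F_t|\le\varepsilon$.*

*(ii) If $\phi=o(\eta^{2/3})$, then any $W^2$ consecutive steps before $t$ contain at most $B$ bursts, and*
$$
-\varepsilon\le r_t-F_t\le\varepsilon+\sum_{\text{bursts }s\in[t-W,\,t)}\Delta_s. \tag{13}
$$

The next section turns this relation into lifetime estimates.

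## 5. Lifetime analysis

In Sections 5.1 and 5.2, we impose Assumptions 1 and 2 and
$$
\eta\to0,\qquad\phi=o(\eta^{2/3}),\qquad\log M=o(L). \tag{14}
$$
These conditions hold, for example, if $M\to\infty$ and $\phi=O(1/M)$.

We start from a state with $(u_0^{(k)})^2=r_0\phi_k$, where $r_0\in[\xi_-,\xi_+)$ is fixed. We call this a *matched start*. For $r_0=\xi_-$ it is the steady-state profile, and for $\Phi=I/M$ every direction is matched in a suitable eigenbasis. A matched start gives $\mathbf u_0^TQ\mathbf u_0=r_0h$. The constant $K$ in Lemma 3 is always taken large enough that its exceptional event is negligible.

### 5.1. Survival

Fix $b\in(r_0,\xi_+)$ and a small $\varepsilon>0$. We follow the filter until the first time $t_b$ at which $r_t\ge b$. For small $\eta$, $t_b\le T$. By Assumption 2, there is $\theta\in[0,1)$ with
$$
G(r)-\theta r\le(1-\theta)\xi_-\qquad\text{on }[\xi_-,b].
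$$
Choose $\xi'\in(0,\xi_-)$ so close to $\xi_-$ that $G(r)-\theta r\le(1-\theta)(\xi_-+\varepsilon)$ on $[\xi',b]$.

The deviation stays above $\xi'$. Indeed, apply Lemma 3 with $\theta=0$ and a tolerance smaller than $(G(\xi')-\xi')/2$. If $r_s\ge\xi'$ for $s<t$, then (12) and monotonicity give $F_t\ge G(\xi')-o(1)$, and so $r_t\ge\xi'$.

Now apply Lemma 3 with the chosen $\theta$. For $t\le t_b$,
$$
r_t\le\xi_-+(r_0-\xi_-)h(\lceil\tau_t\rceil)+3\varepsilon+\sum_{\text{bursts }s\in[t-W,\,t)}\Delta_s. \tag{15}
$$
Here $h\le1$ always, and $h=o(1)$ once $t\ge M^2$.

To reach $b$, the filter must therefore have a burst in the $W$ steps before $t_b$. Trace the bursts backward until a gap longer than $W$ appears. This gives times $s_1<\dots<s_j$ with $j\le B$. Put
$$
\rho_0=\begin{cases}r_0+4\varepsilon,&s_1<M^2,\\ \xi_-+4\varepsilon,&s_1\ge M^2,\end{cases}\qquad\rho_i=\rho_{i-1}+\Delta_{s_i}.
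$$
By (15), $r_{s_i}\le\rho_{i-1}$ and $\rho_j\ge b$. Since $e_s^2=L\Delta_s^{1/3}$,
$$
\sum_{i=1}^j\frac{e_{s_i}^2}{2(\nu+r_{s_i})}\ge L\,V(\rho_0,b). \tag{16}
$$

For $r\in[\xi',b]$, integration over $Z$ and Assumption 1 give
$$
E\exp\frac{(1-\varepsilon)(\sqrt rZ+v)^2}{2(\nu+r)}\le\varepsilon^{-1/2}E\exp\frac{v^2}{2(\nu+\varepsilon\xi')}<\infty .
$$
By successive conditioning, for fixed times the probability that (16) holds with all $r_{s_i}\in[\xi',b]$ is at most $Ce^{-(1-\varepsilon)LV(\rho_0,b)}$. Given $s_1$, there are at most $BW^B=e^{o(L)}$ choices for the other times.

We now let $\varepsilon\to0$ and $b\to\xi_+$. For $n\le e^{O(L)}$,
$$
P(T\le n)\le e^{-L(V(r_0,\xi_+)-o(1))}+n\,e^{-L(V(\xi_-,\xi_+)-o(1))}. \tag{17}
$$

### 5.2. Divergence

Let $r_t$ lie in a compact subset of $(0,\infty)$, and fix $\Delta>0$. Let the noise and the a priori error $\mathbf x_t^T\mathbf u_t$ have the same sign, and share the magnitude $(L\Delta^{1/3})^{1/2}$ in the ratio $\nu:r_t$. This shows that
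$$
P(e_t^2\ge L\Delta^{1/3}\mid\mathbf u_t)\ge\exp\Big\{-L\Big(\frac{\Delta^{1/3}}{2(\nu+r_t)}+o(1)\Big)\Big\}.
$$
The calculation leading to (11), with $Q=I$, gives $r_{t+1}=r_t+\Delta_t+o(1)$, except with probability $e^{-K\Lambda}$ for any prescribed $K$.

We can thus follow a nearly optimal chain in (3) with slightly enlarged jumps. Starting above an intended level only lowers the cost of the next jump. Hence, from any state with $r_t\ge\rho>0$,
$$
P(\text{level }b\text{ is reached within }C\text{ steps})\ge e^{-L(V(\rho,b)+\varepsilon)}. \tag{18}
$$
Take $b=R$ large and then use Lemma 1. The probability of reaching $T$ within $C\log\Lambda$ steps is at least $e^{-L(V(\rho,\infty)+2\varepsilon)}$.

For $\Phi=I/M$, it is enough to reach any fixed $b>\xi_+$. To see this, let $c_0>0$ be the minimum of $G(r)-r$ on $[(b+\xi_+)/2,R]$. Restart at a level $r\in[b,R]$, and apply the lower inequality in (13) with $\theta=0$ and a small tolerance $\varepsilon_1$.

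By induction, $r_s\ge r-2\varepsilon_1$, because $G(r-2\varepsilon_1)\ge r+c_0-2\varepsilon_1$. After $CM$ steps we have $h\le1/2$, so either the level has risen by $c_0/4$ or $R$ has been passed. A bounded number of repetitions reaches $R$ with probability tending to one. For uniform gain, we may therefore replace $V(\rho,\infty)$ by $V(\rho,\xi_+)$, at the expense of $O(M)$ steps.

It remains to repeat these attempts from an arbitrary state, for general $\Phi$. Fix $\xi'\in(0,\xi_-)$, and now let $c_0>0$ be the minimum of $G(r)-r$ on $[0,\xi']$. For $\theta=0$, (12) shows that the last $M^2$ steps carry weight $1-o(1)$. If $r_s\ge\rho$ throughout those steps, where $\rho\le\xi'$, then (13) gives $r_t\ge\rho+c_0/2$.

Starting with $\rho=0$, we conclude that the filter reaches $\xi'$, or passes $R$, within $CM^2$ steps with probability tending to one. Every stretch of $M^3$ steps therefore contains a complete attempt, whatever its initial state. It follows that
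$$
ET\le M^3e^{L(V(\xi',\infty)+3\varepsilon)},
$$
with $\xi_+$ in place of $\infty$ for uniform gain. Together with (17), (18) and Markov's inequality, this proves the main theorem.

**Theorem 1.** *Suppose that Assumptions 1 and 2 and conditions (14) hold, and that the start is matched at a level $r_0\in[\xi_-,\xi_+)$.*

*(a) For $\Phi=I/M$, so that $L=(M/\mu^2)^{1/3}$,*
$$
\frac{\log T}{L}\to V(\xi_-,\xi_+)\ \text{in probability},\qquad\frac{\log ET}{L}\to V(\xi_-,\xi_+),
$$
$$
-\frac{\log P(T\le M^2)}{L}\to V(r_0,\xi_+).
$$

*(b) For general $\Phi$, the first two quantities lie asymptotically in $[V(\xi_-,\xi_+),V(\xi_-,\infty)]$, the first one in probability. The third lies asymptotically in $[V(r_0,\xi_+),V(r_0,\infty)]$.*

**Remark 5.1.** By (4), the relative gap between the lifetime bounds in (b) is at most $((\nu+\xi_-)/(\nu+\xi_+))^{2/3}$, which vanishes as $\mu\to0$. In the long-filter limit followed by the small-step limit, all gains satisfying (14) therefore obey the same law,
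$$
\log T\sim c_*\big[\mu^2(\nu+\xi_-)^2\operatorname{Tr}\Phi^2\big]^{-1/3}. \tag{19}
$$
For Gaussian noise, $\nu+\xi_-$ is the steady-state mean square error. For bounded noise, it is only the excess mean square error.

### 5.3. Arbitrary fixed gains

We now keep only $\eta\to0$ from (14), and allow any initial direction. Suppose that $\|\mathbf u_0\|^2\le\rho$ and $\rho+G(b)<b$ for some $b$.

Apply Lemma 3(i) with $\theta=0$, $R=b$ and a small tolerance. Until the first burst,
$$
r_t\le\rho+G(b)+\varepsilon+o(1)<b.
$$
Each such step is a burst with conditional probability at most $Ce^{-c_1\varepsilon_0\Lambda}$. So, for small $c$, no burst occurs in the first $e^{c\Lambda}$ steps with probability tending to one.

Conversely, if $\nu>0$, Lemma 1 applies from every state, and repeated attempts give $ET\le e^{C\Lambda}$. Hence we have the following theorem.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold with $\nu>0$, and fix $0\le\rho<\max_r(r-G(r))$. There are $c,C>0$ such that*
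$$
P\big(c\Lambda\le\log T\le C\Lambda\big)\to1\quad\text{as }\operatorname{Tr}\Phi^2\to0,\qquad\Lambda=\min\{(\operatorname{Tr}\Phi^2)^{-1/3},\|\Phi\|^{-1/2}\},
$$
*uniformly in $M$, $\Phi$, $\beta$ and initial states with $\|\mathbf u_0\|^2\le\rho$.*

**Remark 5.2.** Let a fixed share $\gamma$ of the gain be divided equally among $\lambda\to\infty$ directions, and the rest among all $M$. Then $\log T$ has order $\lambda^{1/3}$, regardless of $M$. The unboosted directions have time constants of order $M$. Thus surviving even $M$ samples requires $\lambda$ of order at least $(\log M)^3$, and a large multiple of $(\log M)^3$ suffices.

In the next section, we let the gains follow the weights.

## 6. Adaptive proportionate gains

Let the regressors be as in Assumption 1, let $v_t\sim\mathcal N(0,\sigma^2)$, and let $\|\mathbf w_o\|\le1$. The Krylov basis in [4] is built from initial samples, so later regressors remain standard Gaussian in that basis. In these coordinates the algorithm is
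$$
\mathbf w_{t+1}=\mathbf w_t+\frac{\mu f(e_t)\Phi_t\mathbf x_t}{\mathbf x_t^T\Phi_t\mathbf x_t+\epsilon_{\rm r}},\qquad\phi_{t,k}=\frac{1-\gamma}M+\frac{\gamma|w_t^{(k)}|}{A_t+\kappa}\mathbf 1\{k\le\lambda\}. \tag{20}
$$
Here $\Phi_t=\operatorname{diag}(\phi_{t,k})$, $A_t=\sum_{k\le\lambda}|w_t^{(k)}|$, $\gamma\in(0,1)$, $\kappa\in(0,1]$ and $\epsilon_{\rm r}\ge0$. Fixed $\lambda$ gives the linear-complexity scheme [4, Eqs. (12) and (15)]. The choice $\lambda=M$ gives the full KPNLMF algorithm, or PNLMF in the original coordinates.

First fix $\lambda$, and let $k\le\lambda$ maximize $|w_t^{(k)}|$. Multiplied by the denominator in (20), $w_{t+1}^{(k)}$ becomes a polynomial of degree four in the standard Gaussian vector $(\mathbf x_t,v_t/\sigma)$. As in (5), its $L^2$ norm is at least $\mu\phi_{t,k}(r_t+\sigma^2)^{3/2}$. The denominator has mean at most $1+\epsilon_{\rm r}$.

Put $\alpha=1/9$, so that $2\alpha<1/4$. The Carbery–Wright and Cauchy–Schwarz inequalities give
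$$
E_tA_{t+1}^{-\alpha}\le C\big[\phi_{t,k}(r_t+\sigma^2)^{3/2}\big]^{-\alpha}.
$$
In particular, $EA_1^{-\alpha}\le CM^\alpha$. Moreover, $\phi_{t,k}\ge\gamma A_t/(\lambda(A_t+\kappa))$ and $r_t+\sigma^2\ge c(1+A_t)^2$. Hence
$$
E_tA_{t+1}^{-\alpha}\le C_1\Big(\frac{A_t+\kappa}{(1+A_t)^3}\Big)^{\alpha}A_t^{-\alpha}, \tag{21}
$$
where $C_1$ depends on neither $\kappa$ nor $M$.

Choose $\kappa_0\le1$ with $C_1(2\kappa_0)^\alpha\le1/2$, and suppose $\kappa\le\kappa_0$. For large $R$, the factor multiplying $A_t^{-\alpha}$ in (21) is at most $1/2$ whenever $A_t\notin[\kappa_0,R]$.

For $A_t\in[\kappa_0,R]$, the right side of (21) is bounded by a constant $C_2$, and $\phi_{t,k}\ge\gamma/(2\lambda)$. With probability bounded below, $|x_t^{(k)}|\ge1$ and the denominator is at most a constant. Given $\mathbf x_t$, we also have $P(|e_t|\ge y)\ge P(v_t\ge y)$ for every $y$. Thus $A_{t+1}\ge2R$ with conditional probability at least some $\pi_0>0$, uniformly in $M$.

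Define
$$
U(A)=\zeta A^{-\alpha}+\min\{1,(R/A)^\alpha\},\qquad\zeta=\frac{\pi_0(1-2^{-\alpha})}{2C_2}.
$$
The preceding estimates give
$$
E_tU(A_{t+1})\le\begin{cases}1+\frac12\zeta A_t^{-\alpha},&A_t<\kappa_0,\\ 1-\frac12\pi_0(1-2^{-\alpha}),&\kappa_0\le A_t\le R,\\ \frac12U(A_t),&A_t>R.\end{cases}
$$
In each case, this is at most $(1-c)U(A_t)$. Therefore $EA_t^{-\alpha}\le CM^\alpha e^{-ct}$ for $t\ge1$. Markov's inequality and a sum over $t$ give part (a) below.

Now let $\lambda=M$, and let $b_o>0$ be the largest coefficient magnitude of $\mathbf w_o$. While $\|\mathbf u_t\|\le b_o/2$, we have $A_t\le2\sqrt M$, so the largest gain is at least $\gamma b_o/(6\sqrt M)$. Thus $\Lambda\le CM^{1/4}b_o^{-1/2}$. Since $\operatorname{Tr}\Phi_t\in[1-\gamma,1]$, each step has the form (1) with a step size bounded below. The one-step estimate in Lemma 1 then gives part (b).

**Theorem 3.** *Consider (20) with i.i.d. standard Gaussian regressors, Gaussian noise, $\|\mathbf w_o\|\le1$ and any fixed $\mu>0$.*

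*(a) For fixed $\lambda$, there are $\kappa_0,c,C>0$, independent of $M$, such that for $\kappa\le\kappa_0$, every initial state and every $n\ge1$,*
$$
P\big(A_t\ge e^{ct}\ \text{for all }t\ge n\big)\ge1-CM^{1/9}e^{-cn}.
$$
*Thus the filter diverges almost surely, and the divergence sets in within $O(\log M)$ samples with probability tending to one.*

*(b) For $\lambda=M$, the mean time to leave the ball $\|\mathbf u\|\le b_o/2$ is at most $\exp(CM^{1/4}b_o^{-1/2})$.*

**Remark 6.1.** The rate $c$ in (a) can be extremely small at small step sizes, so there is no conflict with the simulations in [4]. The theorem shows that the simplified gains lose the stretched-exponential protection that length gives to NLMF. It does not concern the stabilized variants in [4,10].

We next remove the independence of the regressors.

## 7. The tapped delay line

Let $\mathbf x_t=(x_t,\dots,x_{t-M+1})^T$, with i.i.d. standard Gaussian scalar inputs. Let $\Phi=I/M$, and let the noise be i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the input. Then $T$ is the first time that $r_t\ge M^{3/4}$.

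With independent regressors, every stage of a cascade needs a new rare event. In a delay line, one unusual lag-one sample correlation serves all the stages. Fix $\varepsilon\in(0,1/2)$, and put
$$
\rho=(2M\mu\sigma^2)^{-1/3},\qquad y=\frac{1+2\varepsilon}{\mu\rho},\qquad J=\lceil\log^2M\rceil .
$$
An attempt consists of $M$ fresh inputs that flush the line, followed by a window $\mathcal I$ of $\lceil\varepsilon M\rceil$ steps. Let $\mathcal A$ be the event that
$$
\big|\mathbf x_s^T\mathbf x_{s+j}/M-\rho^j\big|\le M^{-0.4}\qquad\text{whenever }s,s+j\in\mathcal I,\ 0\le j\le J.
$$

If the fresh inputs were a stationary unit-variance Gaussian AR(1) sequence with coefficient $\rho$, Hanson–Wright would give $\mathcal A$ a probability $\pi\to1$. The relative entropy of that law with respect to the true one is
$$
\mathcal D=-\tfrac12(M+|\mathcal I|-1)\log(1-\rho^2).
$$
The data processing inequality gives
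$$
\log P(\mathcal A)\ge-(\mathcal D+\log2)/\pi=-(1+\varepsilon+o(1))M\rho^2/2. \tag{22}
$$

Iterating (1), we have
$$
e_{t+j}=\mathbf x_{t+j}^T\mathbf u_t+v_{t+j}-\mu\sum_{0\le i<j}\frac{\mathbf x_{t+j}^T\mathbf x_{t+i}}{M}\,\frac{f(e_{t+i})}{N_{t+i}}. \tag{23}
$$
Call $t$ *quiet* if $t,t+J\in\mathcal I$ and $|\mathbf x_{t+j}^T\mathbf u_t|\le M^{0.15}$ for $0\le j\le J$. This property depends only on the inputs and on the noise before $t$.

Suppose that $\mathcal A$ holds, that $|v_s|\le\log M$ on $\mathcal I$, and that $T$ has not occurred by the end of the attempt. Since $\mathbf x_s^T\mathbf u_s=e_s-v_s$, the update gives
$$
M(r_{s+1}-r_s)\ge ce_s^6-C\log^6M,\qquad s\in\mathcal I .
$$
Summing, we get $\sum_{\mathcal I}e_s^6\le CM^{7/4}$. Thus at most $CM^{0.91}$ errors exceed $M^{0.14}$ in magnitude. By (23), $t$ is quiet whenever none of $e_t,\dots,e_{t+J}$ does so. Hence all but $o(M)$ times in $\mathcal I$ are quiet.

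The noise condition holds with probability tending to one. So, given the past and $\mathcal A$, either $T$ occurs by the end of the attempt with probability at least $1/2$, or some fixed $t$ is quiet with probability at least $1/3$.

In the second case, require $v_t\ge\sqrt y$ and $|v_{t+j}|\le\log M$ for $1\le j\le J$. This event is independent of $\mathcal A$ and of the quietness of $t$. Its probability is $\exp(-(1+o(1))y/(2\sigma^2))$.

Since $\sqrt y$ has order $M^{1/6}$, we then have $|e_t|\ge(1-o(1))\sqrt y$. As long as the errors increase in magnitude, the lag-one term dominates the sum in (23), because $JM^{-0.4}=o(\rho)$. By induction, for $1\le j\le J$,
$$
|e_{t+j}|\ge(1-o(1))\mu\rho\,|e_{t+j-1}|^3-2M^{0.15}\ge(1+\varepsilon)|e_{t+j-1}|.
$$
Thus $|e_{t+J}|$ exceeds every fixed power of $M$, which forces $T\le t+J$.

An attempt takes at most $2M$ steps and can start from any state. As $\varepsilon\to0$, its cost exponent tends to
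$$
\frac{M\rho^2}2+\frac1{2\mu\sigma^2\rho}=\frac3{2^{5/3}}\Big(\frac M{\mu^2\sigma^4}\Big)^{1/3}.
$$

For comparison, let $\delta=0$. By (2), the lower bound (4) on $\sigma^{4/3}V(\xi_-,\xi_+)$ decreases with $\mu\sigma^2$. It exceeds $0.98$ at $\mu\sigma^2=0.02$ and tends to $c_*$ as $\mu\sigma^2\to0$. Hence we obtain the following theorem.

**Theorem 4.** *On a white Gaussian delay line with Gaussian noise and uniform gain, for every fixed $\mu>0$ and every initial state,*
$$
\limsup_{M\to\infty}\Big(\frac{\mu^2\sigma^4}{M}\Big)^{1/3}\log ET\le\frac3{2^{5/3}}=0.9449\ldots
$$
*For $\delta=0$ and $\mu\sigma^2\le0.02$, the corresponding limit for independent regressors and a steady-state start exceeds $0.98$, and it tends to $1.1955\ldots$ as $\mu\sigma^2\to0$. In this range, the independence assumption overestimates the mean lifetime of long filters by a factor of at least $\exp(cM^{1/3})$.*

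## 8. Numerical examples

Table 1 evaluates Theorem 1(a) for Gaussian noise and $\delta=0$. Its entries are computed from the formulas, without simulation. The lower estimates come from (4). The upper estimates come from chains in which $\sigma^2+\rho_i$ grows geometrically between the roots (2).

**Table 1.** The coefficient of $(M/\mu^2\sigma^4)^{1/3}$ in $\log T$ for independent regressors.

| $\mu\sigma^2$ | $\xi_-/\sigma^2$ | $\xi_+/\sigma^2$ | Interval containing the coefficient | Bursts in the chain used | Cost of a single burst |
|---|---|---|---|---|---|
| 0.08 | 0.382 | 2.62 | [0.456, 0.474] | 1 | 0.473 |
| 0.02 | 0.056 | 17.9 | [0.984, 0.986] | 2 | 1.24 |
| 0.001 | 0.0025 | 398 | [1.171, 1.175] | 4 | 3.67 |

At the smallest step size, a single-burst calculation overestimates the logarithm of the lifetime by a factor of three, while the closed form (19) is within about two percent. These values are leading exponents for $M\to\infty$ and do not quantify finite-length corrections.

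## 9. Conclusion

We have determined the exact lifetime exponent of long mean-fourth filters with independent white Gaussian regressors and uniform gain, under Assumptions 1 and 2. The smaller root of the steady-state equation describes the filter while it works, and the cheapest cascade to the larger root determines how long it works. For fixed nonuniform gains and Gaussian-type noise, the concentration of the gain takes the place of the filter length. The linear-complexity Krylov-proportionate scheme is the extreme case: with Gaussian noise and small gain regularization, its divergence sets in within logarithmically many samples.

For adaptive gains and for delay lines, we have proved only upper bounds on the lifetime. They show that both can shorten it, but matching lower bounds, including the exact delay-line exponent, remain open.
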